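# Exact Sensitivity and Locally Optimal Private Release of Association Statistics for Genome-Wide Association Studies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Fienberg, Slavković and Uhler showed that the χ²-statistic of a study with $R$ cases and $S$ controls has sensitivity close to $N^2/(RS)$, where $N=R+S$, and they calibrated Laplace noise to this value. We sharpen both the sensitivity and the release. For a class of statistics that includes the χ²- and G-statistics, we determine the exact worst-case effect of changing several individuals. When the controls are public, the exact sensitivity can be smaller than the earlier bound by an arbitrarily large factor. We also determine how far the χ²-statistic can move from any given table, which yields exact Johnson–Shmatikov scores. Finally, we construct an unbiased $\epsilon$-differentially private release whose error is stochastically no larger than that of the Laplace release on every table. Its expected error is locally minimax at every table up to an absolute constant. For common variants that constant is asymptotically at most $\sinh(\epsilon)/\epsilon$.

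## 1. Introduction

A genome-wide association study (GWAS) compares cases and controls at many single-nucleotide polymorphisms (SNPs) and reports the strongest associations. Homer et al. [1] showed that aggregate genetic data can reveal who took part in a study. This prompted a search for methods of publication that satisfy differential privacy [2].

Uhler et al. [3] computed the sensitivity of the χ²-statistic for equally many cases and controls. Yu et al. [4] treated arbitrary sample sizes and the allelic test, and used the results to release the top $M$ SNPs. They also gave an upper bound for public controls, from which they concluded that public controls help very little. Worst-case sensitivities were later found for tables with both margins fixed [5] and for larger tables [6].

Other methods adapt to the observed table. Johnson and Shmatikov [7] score a SNP by the number of individuals who must change to alter its significance. Efficient algorithms for this score are known for the allelic test [8, 9], whereas [4] approximates it greedily for the Pearson test.

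The noise in a released value can also be made to decrease with the sample size, but the usual methods each have a cost.

- Perturbing the cell counts [5, 10] biases the plug-in statistic.
- Smooth sensitivity [11], applied to GWAS in [12], uses noise with polynomial tails under pure privacy. This includes the version of Hladík and Tětek [13], which approaches the Laplace constant.
- The inverse sensitivity mechanism [14] doubles the noise scale where the statistic is linear.

In this paper we show that the χ²-statistic can be released at its local sensitivity without giving up accuracy on any table. Section 2 fixes notation, and Section 3 gives the exact sensitivity results. Section 4 contains the main result, Theorem 4.1, and an application to the top $M$ SNPs. Section 5 evaluates the formulas for two study designs.

## 2. Main Definitions and Notation

The numbers $R,S\ge1$ are public. Two data sets are *neighbors* if they differ in the genotypes of one individual.

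**Definition 1.** A mechanism $\mathcal K$ is *$\epsilon$-differentially private* if $\Pr(\mathcal K(D)\in E)\le e^\epsilon\Pr(\mathcal K(D')\in E)$ for all neighbors $D,D'$ and all events $E$. The *sensitivity* of a statistic is its largest change between neighbors.

### 2.1. Contingency Tables and Association Statistics

A table $v$ has $c\ge2$ columns, with $c=3$ for one SNP. Column $j$ contains $r_j$ cases and $s_j$ controls, and $n_j=r_j+s_j$. Empty columns are allowed, and $0/0=0$. The distance between two tables is $\frac12\|v-w\|_1$, the least number of individuals who must change. Entries are integers unless we speak of *real tables*. Put
$$\lambda=\frac{N^2}{RS}.$$

**Definition 2.** A *divergence statistic* has the form
$$T(v)=h(R,S)-\sum_j h(r_j,s_j),$$
where $h$ is continuous, concave and homogeneous of degree one on $[0,\infty)^2$, and vanishes on both axes.

The Pearson χ²-statistic $Y$ corresponds to $h(r,s)=\lambda rs/(r+s)$. The G-statistic corresponds to $h(r,s)=2r\log\frac{r+s}{r}+2s\log\frac{r+s}{s}$. The allelic statistic $Y_A$ is the Pearson statistic of the $2\times2$ table of allele counts.

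For a nonempty column let $\theta_j=r_j/n_j$. For $0\le\alpha\le\beta\le1$ let
$$\rho(\alpha,\beta)=\max\{\beta^2-\alpha^2,\ (1-\alpha)^2-(1-\beta)^2\},$$
which lies between $\beta-\alpha$ and $2(\beta-\alpha)$. We summarize a table by
$$d=\theta_{\max}-\theta_{\min},\qquad \kappa=n_{\min}d,\qquad \Lambda=\lambda\rho(\theta_{\min},\theta_{\max}).$$
Since $Y=\lambda\sum_jn_j(\theta_j-R/N)^2\ge\lambda n_{\min}d^2/2$, a table without empty columns satisfies
$$\lambda d\le\Lambda\le2\lambda d\le2\sqrt{2\lambda Y/n_{\min}}.\tag{1}$$
Throughout, $C$ denotes an absolute constant that may change from line to line, and $x_+=\max\{x,0\}$.

## 3. Sensitivity Results

We first recall the results that we improve.

**Theorem 3.1** (Yu et al. [4]). *For $2\times3$ tables with positive margins, $Y$ has sensitivity*
$$\Delta=\lambda\left(1-\frac1{\max\{R,S\}+1}\right).$$
*If the control counts are known, its sensitivity is at most $\lambda s_{\max}/(1+s_{\max})$.*

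### 3.1. Sensitivity Results in the Worst Case

**Theorem 3.2.** *Let $T$ be a divergence statistic. Fix the control counts, labeled so that $s_1=s_{\min}$. Let $W(u)$ be the maximum of $\sum_{j\ge2}h(u_j,s_j)$ over nonnegative integers $u_2,\dots,u_c$ with sum $u$. The largest change in $T$ caused by at most $k$ cases is exactly*
$$\max_{0\le u\le\min\{k,R\}}\{W(u)-h(R,s_1)+h(R-u,s_1)\}.$$
*In particular, the sensitivity of $Y$ with known controls equals*
$$\lambda\left[\frac{s_{\max}}{1+s_{\max}}-\frac{s_{\min}^2}{(R+s_{\min})(R+s_{\min}-1)}\right].\tag{2}$$

*Proof.* See Appendix A. □

The value (2) is at most $2N^2/\{S(R+s_{\min})\}$. Suppose that controls are added while $R$ and the positive control frequencies stay fixed. Then (2) remains bounded, whereas both expressions in Theorem 3.1 grow linearly in $S$. Public controls can therefore reduce the sensitivity by an arbitrarily large factor.

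**Theorem 3.3.** *Let $k_1/R+k_2/S\le1$. The largest change in a divergence statistic caused by at most $k_1$ cases and $k_2$ controls is exactly*
$$h(R-k_1,k_2)+h(k_1,S-k_2).$$

*Proof.* See Appendix A. □

**Corollary 3.4.** *With empty columns allowed, $Y$ has sensitivity $\Delta$ for every $c\ge2$, and $Y_A$ has sensitivity $2\Delta$.*

*Proof.* For $Y$, take $(k_1,k_2)=(1,0)$ and $(0,1)$. For $Y_A$, take row totals $2R,2S$ and $(k_1,k_2)=(2,0)$ and $(0,2)$. The extremal allele tables in Appendix A are realized by homozygous individuals. □

### 3.2. Sensitivity Results at a Given Table

For an integer $k\ge0$, let $U_k(v)$ and $L_k(v)$ be the largest and smallest values of the statistic within distance $k$ of $v$.

Choose an ordering of the columns and a number $x\in[0,k]$. Form the table $v[x]$ by two operations.

- Move $x$ cases into the first column, taking them from columns $c,c-1,\dots,2$ in that order.
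- Move $k-x$ controls into the last column, taking them from columns $1,2,\dots,c-1$ in that order.

Each operation stops early if its supply runs out.

**Theorem 3.5.** *For every divergence statistic, $U_k(v)$ is the maximum of $T(v[x])$ over all orderings and all $x\in[0,k]$ of the form*
$$0,\qquad k,\qquad \sum_{j>i}r_j,\qquad k-\sum_{j\le i}s_j\qquad(1\le i<c).$$
*For a genotype table this is a maximum over at most 36 tables, whatever the values of $N$ and $k$.*

*Proof.* See Appendix A. □

Let $\bar L_k(v)$ be the minimum of $Y$ over real tables within distance $k$. The next result clips the case fractions to an interval, an idea that goes back to Huber's least favorable distributions [15].

**Theorem 3.6.** *For the Pearson statistic,*
$$Y(v)-\bar L_k(v)=\lambda\min_{0\le\alpha\le\beta\le1}\Big\{\sum_jn_j\operatorname{dist}(\theta_j,[\alpha,\beta])^2+k\rho(\alpha,\beta)\Big\}.\tag{3}$$
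*If $k<n_{\min}$, then $0\le L_k(v)-\bar L_k(v)\le\frac\lambda4\sum_j(n_j-k)^{-1}$.*

*Proof.* See Appendix B. □

The objective in (3) is quadratic on each of $O(c^2)$ polygons. For fixed $c$, both $U_k$ and $\bar L_k$ therefore take a constant number of arithmetic operations.

**Corollary 3.7.** *Fix $c$ and let $\tau$ be rational. The distances from $v$ to $\{Y>\tau\}$ and to $\{Y\le\tau\}$, and hence the Johnson–Shmatikov score, can be computed exactly in time polynomial in $\log N$ and the bit length of $\tau$.*

*Proof.* Use binary search on $k$. For the first distance, apply Theorem 3.5. For the second, the real tables within distance $k$ that satisfy $Y\le\tau$ form a convex semialgebraic set. Khachiyan and Porkolab [16] decide in polynomial time whether such a set contains an integer point, provided that the number of variables is fixed. □

We also need a bound on the sensitivity near $v$. Let $[\alpha_k,\beta_k]$ be the smallest closed interval containing $r/(r+s)$ for every nonzero real pair $(r,s)\ge0$ such that $|r-r_j|+|s-s_j|\le k+1$ for some $j$. The upper endpoint contributed by column $j$ is 1 if $s_j<k+1$, and otherwise is
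$$\max\left\{\frac{r_j+k+1}{n_j+k+1},\ \frac{r_j}{n_j-k-1}\right\}.$$
The lower endpoint is symmetric. Define $A_k(v)=\lambda\rho(\alpha_k,\beta_k)$. This is nondecreasing in $k$ and equals $\lambda$ for $k\ge n_{\min}$.

**Lemma 3.8.** *Let $v,v'$ be neighbors.*

*(a) $|Y(v)-Y(v')|\le A_0(v)$, $\ A_k(v)\le A_{k+1}(v')$, and $|\kappa(v)-\kappa(v')|\le3$.*

*(b) $\displaystyle\lambda\max\Big\{d,\frac{k+1}{n_{\min}+k+1}\Big\}\le A_k(v)\le\min\Big\{\lambda,\ \Lambda+\frac{8\lambda(k+1)}{n_{\min}}\Big\}$.*

*(c) If $1\le K\le\kappa/8$, there is a path of $K$ steps from $v$ on which each step decreases $Y$ by at least $\Lambda(1-8K/\kappa)$.*

*Proof.* See Appendix C. □

In particular, the local sensitivity at $v$ is $\Lambda(1+O(1/\kappa))$ for large $\kappa$.

## 4. Privacy-Preserving Release of the Statistics

### 4.1. Release of One Statistic

Bounds on the local sensitivity at distance $k$ come from Nissim et al. [11]. Algorithm 1 turns them into a noise density that is an upper envelope of Laplace curves. Changing the shape of the density between neighbors uses part of the privacy budget. We arrange that the shape does not change at all between neighbors whose statistics differ by nearly $\Delta$.

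> **Algorithm 1** (private release of the χ²-statistic).
>
> **Input:** A table $v$ and the budget $\epsilon$.
>
> **Output:** One noisy statistic.
>
> 1. With $g(x)=(16+\epsilon x_+)^{-1/2}$, set for $k\ge0$
> $$t_k=\sum_{i=0}^{k-1}g(\kappa+3i),\qquad \sigma_k=\min\Big\{\Delta,\ \frac{A_k(v)}{1-2g(\kappa-3k-3)}\Big\}.$$
> 2. Set $\psi_v(z)=\min_{k\ge0}\{t_k+|z|/\sigma_k\}$.
> 3. Draw $Z$ with density proportional to $e^{-\epsilon\psi_v(z)}$, and release $Y(v)+Z$.

Only $k\le n_{\min}$ matters. The density is piecewise exponential and can be sampled with $O(N)$ real operations. There is no tuning parameter. Define
$$\mathcal R(v)=\frac\lambda\epsilon\left(d+\min\Big\{1,\frac1{\epsilon n_{\min}}\Big\}\right).$$

**Theorem 4.1.** *For every $\epsilon>0$:*

*(a) Algorithm 1 is $\epsilon$-differentially private and unbiased.*

*(b) On every table, $Z$ can be coupled with $Z_0\sim\mathrm{Laplace}(0,\Delta/\epsilon)$ so that $|Z|\le|Z_0|$ almost surely.*

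*For $0<\epsilon\le1$:*

*(c) On every table, $\mathbb E|Z|\le C\mathcal R(v)$. If $\min\{R,S\}\ge2c\lceil1/\epsilon\rceil$, then every $\epsilon$-differentially private mechanism has expected absolute error at least $\mathcal R(v)/C$ on some table within distance $3\lceil1/\epsilon\rceil$ of $v$.*

*(d) If $\eta=(\epsilon\kappa)^{-1/2}$ is below an absolute constant, then*
$$\mathbb E|Z|\le(1+C\eta)\frac\Lambda\epsilon,$$
*and every $\epsilon$-differentially private mechanism has expected absolute error at least*
$$(1-C\eta)\frac\Lambda{\sinh\epsilon}$$
*on some table within distance $\lceil\eta\kappa\rceil$ of $v$.*

*Proof.* See Appendix D. □

The lower bounds must involve nearby tables, because a constant output can be exact at $v$ itself. The ratio $\sinh(\epsilon)/\epsilon$ is below $1.18$ for $\epsilon\le1$ and below $1.002$ for $\epsilon\le0.1$.

The variable $Z_0$ in (b) is the noise used in [4]. Substituting Algorithm 1 for the last step of either top-$M$ algorithm in [4] therefore preserves its privacy and its selection, and makes no error stochastically larger. Moreover, by (1), the expected error falls from $\Delta/\epsilon$ to at most
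$$C\left(\frac1\epsilon\sqrt{\frac{\lambda Y}{n_{\min}}}+\frac{\lambda}{\epsilon^2n_{\min}}\right).$$

Parts (a) and (b) use only the global bound $\Delta$, the monotonicity of $A_k$, and Lemma 3.8(a). With public controls they remain true when (2) replaces $\Delta$. They also hold for $Y_A$ with $2\Delta$, $2A_{2k+1}$ and $\kappa/2$ in place of $\Delta$, $A_k$ and $\kappa$, the last two being computed from the allele table.

### 4.2. Release of the Top $M$ Statistics

Let $v_1,\dots,v_{M'}$ be the tables of $M'>M$ SNPs. Yu et al. [4] observed that the method of [7] depends on a significance threshold and may miss the true top $M$ even for large $\epsilon$. Section 3.2 gives a method with neither problem. It combines the inverse sensitivity principle [14] with joint selection by counting, as in [17, 18].

> **Algorithm 2** (private release of the top $M$ SNPs).
>
> **Input:** The tables, $M$, and the budget $\epsilon$.
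>
> **Output:** $M$ SNPs with noisy statistics.
>
> 1. Let $\mathcal F_k$ consist of the $M$-sets $\mathcal S$ with $\max_{i\notin\mathcal S}\bar L_k(v_i)\le\min_{j\in\mathcal S}U_k(v_j)$.
> 2. Draw $k\ge0$ with probability proportional to $|\mathcal F_k|e^{-\epsilon k/4}$, and draw $\mathcal S$ uniformly from $\mathcal F_k$.
> 3. Apply Algorithm 1 with budget $\epsilon/(2M)$ to each SNP in $\mathcal S$.

**Theorem 4.2.** *Algorithm 2 is $\epsilon$-differentially private and, for fixed $c$, takes $O(NM'\log M')$ real operations. For $0<p<1$ let $K=\lfloor\frac4\epsilon\log(\binom{M'}M/p)\rfloor$. With probability at least $1-p$, all $i\notin\mathcal S$ and $j\in\mathcal S$ satisfy*
$$Y(v_i)-Y(v_j)\le K\left(\Lambda(v_i)+\min\Big\{\lambda,\ \Lambda(v_j)+\frac{8\lambda K}{n_{\min}(v_j)}\Big\}\right).$$

*Proof.* See Appendix E. □

For large $\epsilon$ we have $K=0$, and the selection is correct with probability at least $1-p$. In the worst case the bound is $2\lambda K$, which can be about twice the standard guarantee for the exponential mechanism in [4]. We therefore claim domination only for the released values, not for this selection rule.

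## 5. Application to Two Study Designs

We use two constructed tables, each with case counts $(560,1000,440)$. The first has control counts $(1080,1440,480)$, so its size is close to that of the Crohn's disease study in [4]. The second has one hundred times as many controls in every column.

Table 1: Sensitivities and noise scales at $\epsilon=1$.

| Quantity | $S=3{,}000$ | $S=300{,}000$ |
|---|---|---|
| Statistic $Y$ | 47.9 | 81.6 |
| Sensitivity $\Delta$ of [4] | 4.17 | 152.0 |
| Bound of [4], public controls | 4.16 | 152.0 |
| Exact value (2), public controls | 4.01 | 11.9 |
| Local slope $\Lambda$ | 0.67 | 1.18 |
| Central scale $\sigma_0$, all individuals protected | 0.82 | 1.39 |

The last row describes the noise density near zero. Further out its scale increases, but never beyond $\Delta$.

## 6. Conclusions

We have replaced the upper bound for public controls by an exact formula, extended the worst-case sensitivity to groups of individuals and to all divergence statistics, and described the range of the χ²-statistic around every table. The resulting release improves on the Laplace release without making any table worse, and its error is locally optimal up to a constant.

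The exact optimal constant at fixed $\epsilon$ remains open. In the regime of Theorem 4.1(d) it lies between $1/\sinh\epsilon$ and $1/\epsilon$. We have not evaluated the algorithms on human data.

# Appendices

## Appendix A. Proofs of Theorems 3.2, 3.3 and 3.5

We use the classical representation of a divergence as a mixture of Bayes risks; see [19]. The function $h(\theta,1-\theta)$ is continuous, concave and zero at both endpoints. It is therefore the integral of the Green function $\min\{(1-\pi)\theta,\pi(1-\theta)\}$ against minus its second derivative, a nonnegative measure $\mu$ on $(0,1)$. By homogeneity,
$$h(r,s)=\int\min\{(1-\pi)r,\pi s\}\,\mu(d\pi).$$
It follows that $h(r+1,s)-h(r,s)$ is nonnegative, nonincreasing in $r$ and nondecreasing in $s$. Also $T(v)=h(R,S)-\int B_\pi(v)\,\mu(d\pi)$, where
$$B_\pi(v)=\min_{J\subseteq\{1,\dots,c\}}\Big\{\pi\sum_{j\in J}s_j+(1-\pi)\sum_{j\notin J}r_j\Big\}.\tag{A.1}$$

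*Proof of Theorem 3.2.* By symmetry it suffices to bound the increase in $\sum_jh(r_j,s_j)$. Let the two tables be at distance $u\ge1$. We may assume that no column both gains and loses cases.

First remove the $u$ cases one at a time. The $i$th removal is from a column with at most $R-i+1$ cases and at least $s_1$ controls. The sum thus decreases by at least $h(R,s_1)-h(R-u,s_1)$.

Inserting $u_j$ cases into column $j$ increases the sum by at most $h(u_j,s_j)$. Some column receives no cases. If $u_1>0$, reassigning $u_1$ to that column does not decrease $\sum_jh(u_j,s_j)$. Hence the insertions add at most $W(u)$.

Both bounds are attained when all cases start in column 1. For $k=1$ we have $W(1)=h(1,s_{\max})$, and substituting the Pearson function $h$ gives (2). □

*Proof of Theorem 3.3.* Every expression in (A.1) changes by at most $(1-\pi)k_1+\pi k_2$. In addition, $0\le B_\pi\le b_\pi:=\min\{(1-\pi)R,\pi S\}$. Hence
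$$|B_\pi(v)-B_\pi(v')|\le\min\{b_\pi,\ (1-\pi)k_1+\pi k_2\}.\tag{A.2}$$
Let $v$ have columns $(R,0),(0,S)$, and let $v'$ have columns $(R-k_1,k_2),(k_1,S-k_2)$, all others being empty. Then $B_\pi(v)=0$. The value $B_\pi(v')$ is the minimum of the right side of (A.2) and
$$(1-\pi)(R-k_1)+\pi(S-k_2)\ge b_\pi(2-k_1/R-k_2/S)\ge b_\pi.$$
This pair thus attains (A.2) for every $\pi$ simultaneously. Integration completes the proof. □

*Proof of Theorem 3.5.* Let $w$ arise from $v$ by moving $x$ cases and at most $k-x$ controls. Order the columns by decreasing case fraction in $w$, placing empty columns anywhere. For each $\pi$, an initial segment $J=\{1,\dots,i\}$ attains the minimum in (A.1) at $w$.

For $1\le i<c$, the table $w$ has at least $(\sum_{j>i}r_j-x)_+$ cases outside $J$ and at least $(\sum_{j\le i}s_j-k+x)_+$ controls in $J$. The table $v[x]$ attains both bounds. For $i=0$ and $i=c$ the two tables give the same sums. Thus $B_\pi(v[x])\le B_\pi(w)$ for every $\pi$, and $T(v[x])\ge T(w)$.

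Between consecutive listed values of $x$, the table $v[x]$ is affine in $x$. Since $T$ is convex, its maximum occurs at a listed value. Each listed value gives an integer table within distance $k$. □

## Appendix B. Proof of Theorem 3.6

For $a\in[0,1]^c$ put $Q(w,a)=\sum_j\{r_j(1-a_j)^2+s_ja_j^2\}$, using the entries of $w$. Completing squares gives
$$Q(w,a)=\frac{N-Y(w)}\lambda+\sum_jn_j(w)\,(a_j-\theta_j(w))^2.\tag{B.1}$$

*The inequality $\le$ in (3).* Let $a_j$ be the point of $[\alpha,\beta]$ nearest to $\theta_j(v)$, or any point of the interval if column $j$ is empty. Moving one unit of mass changes $Q$ by at most $\rho(\alpha,\beta)$. Every real $w$ within distance $k$ therefore satisfies
$$\frac{N-Y(w)}\lambda\le Q(w,a)\le Q(v,a)+k\rho(\alpha,\beta).$$
Now apply (B.1) at $v$.

*The inequality $\ge$ in (3).* The function $Q$ is linear in $w$ and convex in $a$, so the minimax theorem gives
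$$\frac{N-\bar L_k(v)}\lambda=\min_a\max_wQ(w,a).$$
Fix a minimizing $a$, and let $\alpha,\beta$ be its smallest and largest coordinates. By linear programming duality for the constraint that at most $k$ units move, there is a price $q\ge0$ for which the inner maximum equals
$$qk+\sum_j\Big[r_j\max\{(1-a_j)^2,(1-\alpha)^2-q\}+s_j\max\{a_j^2,\beta^2-q\}\Big].\tag{B.2}$$
Put
$$\alpha_*=\sqrt{(\beta^2-q)_+}\le\beta,\qquad \beta_*=1-\sqrt{((1-\alpha)^2-q)_+}\ge\alpha.$$
Expression (B.2) is at least $qk+Q(v,a')$ whenever
$$\min\{a_j,\beta_*\}\le a'_j\le\max\{a_j,\alpha_*\}\quad\text{for all }j.$$

If $\alpha_*\le\beta_*$, obtain $a'$ by clipping $a$ to $I=[\max\{\alpha,\alpha_*\},\min\{\beta,\beta_*\}]$. Otherwise take $I=\{\beta_*\}$ and $a'_j=\beta_*$. In both cases the displayed conditions hold, and the endpoints of $I$ have $\rho\le q$. By (B.1),
$$Q(v,a')\ge\frac{N-Y(v)}\lambda+\sum_jn_j\operatorname{dist}(\theta_j,I)^2.$$
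This proves (3).

*Rounding.* Let $w^*$ attain $\bar L_k(v)$. Represent $w^*-v$ as a circulation. Each decreasing cell is an arc from a source to the node of its row, each increasing cell is an arc from that node to a sink, and one arc returns the total flow to the source.

A real circulation is an average of integer circulations in which every arc is rounded up or down. We obtain a random integer table $w$ within distance $k$ of $v$, with mean $w^*$, whose entries have standard deviation at most $1/2$.

Take $a_j=\theta_j(w^*)$. The variable
$$n_j(w)(\theta_j(w)-a_j)=(1-a_j)r_j(w)-a_js_j(w)$$
has mean zero and standard deviation at most $1/2$. Also $n_j(w)\ge n_j-k$. Taking expectations in (B.1) gives $\mathbb EY(w)\le Y(w^*)+\frac\lambda4\sum_j(n_j-k)^{-1}$. □

## Appendix C. Proof of Lemma 3.8

For the Pearson statistic, $\partial h/\partial r=\lambda(1-\theta)^2$ and $\partial h/\partial s=\lambda\theta^2$, where $\theta=r/(r+s)$.

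(a) On the open segment from $v$ to $v'$, both changing columns have case fractions in $[\alpha_0,\beta_0]$. Integrating the derivative gives the first inequality.

Each column moves by at most 1 in $\ell_1$. Hence the interval for $(v,k)$ lies in that for $(v',k+1)$, which gives the second inequality.

If neither table has an empty column, each case fraction changes by at most $1/n_{\min}(v)$. Then $d$ changes by at most $2/n_{\min}(v)$ and $n_{\min}$ by at most 1, so $\kappa$ changes by at most 3. If one table has an empty column, both values of $\kappa$ lie in $[0,1]$.

(b) The interval contains every $\theta_j$. It also contains $r_j/(n_j+k+1)$ and $(r_j+k+1)/(n_j+k+1)$. This proves the lower bound.

If a column moves by at most $b\le n_j/2$ in $\ell_1$, its fraction moves by at most $b/(n_j-b)\le2b/n_j$. The bound $2b/n_j$ is trivial for larger $b$. Each expression defining $\rho$ is 2-Lipschitz in each argument, and $\rho\le1$. This proves the upper bound.

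(c) If $\Lambda=\lambda\{(1-\theta_{\min})^2-(1-\theta_{\max})^2\}$, move cases from the column attaining $\theta_{\max}$ to the column attaining $\theta_{\min}$. Otherwise move controls in the opposite direction. The source cell contains at least $n_{\min}d=\kappa$ individuals.

During $K$ steps each fraction moves by at most $2K/n_{\min}$. Thus $Y$ decreases at rate at least $\Lambda-8\lambda K/n_{\min}$. Finally, $\lambda/n_{\min}=\lambda d/\kappa\le\Lambda/\kappa$. □

## Appendix D. Proof of Theorem 4.1

*Part (a).* The noise is symmetric and has exponential tails, so the release is unbiased.

Let $v,v'$ be neighbors, and put
$$\delta=|Y(v)-Y(v')|,\qquad \gamma=\max\{g(\kappa(v)),g(\kappa(v'))\}\le\tfrac14.$$
The function $g$ is nonincreasing. Hence $\sigma_k$ is nondecreasing in $k$, and Lemma 3.8(a) gives
$$\sigma_{k+1}(v')\ge\sigma_k(v),\qquad t_{k+1}(v')\le t_k(v)+\gamma.$$
The same holds with $v$ and $v'$ exchanged. Consequently,
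$$|\psi_v(z)-\psi_{v'}(z)|\le\gamma\quad\text{for all }z.\tag{D.1}$$
At both tables $g(\kappa-3)\ge\gamma$ and $A_0\ge\delta$, so
$$\sigma_0\ge\min\{\Delta,\ \delta/(1-2\gamma)\}.\tag{D.2}$$

Suppose that $\delta>(1-2\gamma)\Delta$. By (D.2), every $\sigma_k$ equals $\Delta$ at both tables. Both releases then use Laplace noise of scale $\Delta/\epsilon$. Their densities have ratio at most $e^\epsilon$, because $\delta\le\Delta$.

Otherwise, (D.2) gives $\delta\le(1-2\gamma)\sigma_0(v)$. The function $\psi_v$ is $1/\sigma_0(v)$-Lipschitz, so for every output $y$,
$$|\psi_v(y-Y(v))-\psi_{v'}(y-Y(v'))|\le(1-2\gamma)+\gamma.$$
By (D.1), the normalizing constants have ratio at most $e^{\epsilon\gamma}$. The density ratio is again at most $e^\epsilon$.

*Part (b).* On $[0,\infty)$, every slope of $\psi_v$ is at least $1/\Delta$. The density of $|Z|$ divided by that of $|Z_0|$ is therefore nonincreasing, so $|Z|$ is stochastically at most $|Z_0|$. Couple the two by their quantiles and give them a common random sign.

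*Upper bounds in (c) and (d).* Restrict $\psi_v$ to $[0,\infty)$ and put $\zeta(u)=\epsilon\psi_v^{-1}(u/\epsilon)$, so that $\zeta(0)=0$. A change of variables gives
$$\epsilon\,\mathbb E|Z|=\frac{\int_0^\infty\zeta(u)\zeta'(u)e^{-u}\,du}{\int_0^\infty\zeta'(u)e^{-u}\,du}.\tag{D.3}$$
Except at finitely many points, $\zeta'(u)=\sigma_k$ for an index $k$ with $\epsilon t_k\le u$.

Let $m=16+\epsilon\kappa$. Then $t_k\ge k/\sqrt{m+3\epsilon k}$. Considering separately $\epsilon k\le m$ and $\epsilon k>m$, we find that this index satisfies
$$\epsilon k\le2u\sqrt m+4u^2.\tag{D.4}$$

For (c), write $a=d+\min\{1,1/(\epsilon n_{\min})\}$. We have $\min\{1,m/(\epsilon n_{\min})\}\le16a$. Together with $\sigma_k\le2A_k$, Lemma 3.8(b) and (D.4), this gives
$$\zeta'(u)\le C\lambda a(1+u)^2.$$
The numerator of (D.3) is thus at most $C(\lambda a)^2$.

Now let $k_1=\lfloor1/\epsilon\rfloor$. Then $\epsilon t_{k_1}\le1/4$. Lemma 3.8(b) and $\Delta\ge\lambda/2$ give $\sigma_{k_1}\ge\lambda a/4$. By the definition of $\psi_v$,
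$$\zeta(1)\ge\sigma_{k_1}(1-\epsilon t_{k_1})\ge3\lambda a/16.$$
The denominator of (D.3) is at least $\zeta(1)/e$. Hence $\mathbb E|Z|\le C\lambda a/\epsilon=C\mathcal R(v)$.

For (d), (D.4) gives $(k+1)/\kappa\le C\eta(1+u)^2$, and Lemma 3.8(b) gives $A_k\le\Lambda(1+8(k+1)/\kappa)$. The factor $\{1-2g(\kappa-3k-3)\}^{-1}$ is at most $1+C\eta$ if $3k+3\le\kappa/2$. Otherwise it is at most $2\le1+6(k+1)/\kappa$.

In the other direction, $\sigma_0\ge\min\{\Delta,A_0\}$ is at least the local sensitivity, which Lemma 3.8(c) bounds from below. Altogether,
$$\Lambda(1-8/\kappa)\le\zeta'(u)\le\Lambda\{1+C\eta(1+u)^4\}.$$
Since $1/\kappa\le\eta^2$, substitution in (D.3) proves the upper bound in (d).

*A testing inequality.* Fix any $\epsilon$-differentially private mechanism $\mathcal K$. Let $e_w(y)$ be $\Pr(\mathcal K(w)>y)$ if $y\ge Y(w)$, and $\Pr(\mathcal K(w)\le y)$ otherwise. The expected absolute error at $w$ is $\int e_w(y)\,dy$.

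Suppose that $w,w'$ are within distance $K$ and $Y(w)<y<Y(w')$. Privacy gives $1-e_w(y)\le e^{\epsilon K}e_{w'}(y)$, and the same with $w,w'$ exchanged. Adding the two inequalities,
$$e_w(y)+e_{w'}(y)\ge\frac2{1+e^{\epsilon K}}.\tag{D.5}$$
One of the two expected errors is therefore at least $|Y(w)-Y(w')|/(1+e^{\epsilon K})$.

*Lower bound in (c).* Let $K=\lceil1/\epsilon\rceil$, so that $\epsilon K\le2$. It suffices to find two tables, within distance $3K$ of $v$ and within distance $K$ of each other, whose statistics differ by at least $\lambda aK/C$.

If $\kappa\ge16K$, then $a\le2d$. Lemma 3.8(c) supplies a difference of at least $K\Lambda/2\ge\lambda aK/4$.

If $\kappa<16K$, then $a\le17K/\max\{n_{\min},K\}$. Let $j$ be a smallest column. Exchanging the roles of cases and controls if necessary, assume that $s_j\ge r_j$. Move at most $K$ controls so that this column contains $s'=\max\{s_j,K\}$ controls.

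Since $R\ge2cK$, some column contains at least $2K$ cases. We can therefore move $2K$ cases, all in one direction, between column $j$ and one other column. Along this segment the case count $r$ of column $j$ is at most $3s'$. That column's contribution to $Y$ has second derivative
$$\frac{2\lambda s'^2}{(r+s')^3}\ge\frac{\lambda}{32\max\{n_{\min},K\}},$$
and the other column's contribution is convex. Taking a second difference with step $K$, we see that $Y$ changes on one half of the segment by at least
$$\frac{\lambda K^2}{64\max\{n_{\min},K\}}\ge\frac{\lambda aK}{C}.$$

*Lower bound in (d).* The constant that appears here is the error of the geometric mechanism for a count [20]. We give a direct argument.

Let $K=\lceil\eta\kappa\rceil$, which is at most $\kappa/8$ for small $\eta$. Reversing the path in Lemma 3.8(c) gives successive neighbors $w_0,\dots,w_K$ along which each step increases $Y$ by at least $\delta_0=\Lambda(1-8K/\kappa)$.

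Suppose that $Y(w_j)<y<Y(w_{j+1})$ and $0\le l\le\min\{j,K-1-j\}$. Privacy over $l$ steps, followed by (D.5) for the neighbors $w_j,w_{j+1}$, gives
$$e_{w_{j-l}}(y)+e_{w_{j+1+l}}(y)\ge\frac{2e^{-\epsilon l}}{1+e^\epsilon}.$$
Sum over $l$, integrate over $y$, and sum over $j$. The $K+1$ expected errors add up to at least
$$\frac{\delta_0}{\sinh\epsilon}\sum_{j=0}^{K-1}\left(1-e^{-\epsilon(1+\min\{j,K-1-j\})}\right)\ge\frac{\delta_0}{\sinh\epsilon}\Big(K-\frac2\epsilon\Big).$$
Dividing by $K+1$ and using $K/\kappa\le2\eta$ and $\epsilon K\ge1/\eta$ completes the proof. □

## Appendix E. Proof of Theorem 4.2

Let $k(\mathcal S)$ be the least $k$ with $\mathcal S\in\mathcal F_k$. The families $\mathcal F_k$ increase with $k$ and contain every $M$-set for $k\ge N$. Summing a geometric series shows that $\mathcal S$ is selected with probability proportional to $e^{-\epsilon k(\mathcal S)/4}$.

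For neighboring tables,
$$[\bar L_k(v),U_k(v)]\subseteq[\bar L_{k+1}(v'),U_{k+1}(v')].$$
Thus $k(\mathcal S)$ has sensitivity at most 1. The index $k$ is not released, so the selection is $\epsilon/2$-differentially private. By Theorem 4.1(a) and composition, Step 3 uses the remaining $\epsilon/2$.

A true top-$M$ set has $k(\mathcal S)=0$. Hence
$$\Pr(k(\mathcal S)>K)\le\binom{M'}Me^{-\epsilon(K+1)/4}\le p.$$
On the complementary event, all $i\notin\mathcal S$ and $j\in\mathcal S$ satisfy
$$Y(v_i)-Y(v_j)\le\{Y(v_i)-\bar L_K(v_i)\}+\{U_K(v_j)-Y(v_j)\}.$$
The first term is at most $K\Lambda(v_i)$ by (3). The second is zero if $K=0$, and otherwise is at most $KA_{K-1}(v_j)$ by Lemma 3.8(a). Lemma 3.8(b) now gives the stated bound.

To count $\mathcal F_k$, order the SNPs by decreasing $\bar L_k$. Suppose that $i$ is the first SNP outside $\mathcal S$. Then $\mathcal S\in\mathcal F_k$ exactly when its other $M-i+1$ members are later SNPs with $U_k\ge\bar L_k(v_i)$. The number of such SNPs is
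$$b_i=|\{j:U_k(v_j)\ge\bar L_k(v_i)\}|-i,$$
so $|\mathcal F_k|=\sum_{i=1}^{M+1}\binom{b_i}{M-i+1}$. This decomposition also gives a uniform sampler. Each $k<N$ takes $O(M'\log M')$ operations, and the terms with $k\ge N$ form a geometric series. □
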